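# Sharp convergence exponents of the parallel disk-relaxation method for cooperative localization with generic ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soares, Xavier and Gomes localize a sensor network by minimizing a convex disk relaxation with Nesterov's method, and guarantee an optimality gap $O(k^{-2})$ after $k$ rounds. We determine how far this exponent can be raised on a fixed, connected, anchored network with generic ranges, when constants may depend on the instance. For almost every vector of ranges and every initial point, the best of the first $k$ iterates has gap $O(k^{-12})$, and the gradient norm falls below $\varepsilon$ within $O(\varepsilon^{-1/6})$ rounds. Both bounds are attained on an open set of ranges and initial points of a planar two-sensor network. So the method need not converge linearly, although plain gradient descent does on the same data. For the last iterate the exponent is $6$. A known $o(k^{-6})$ bound applies to almost all ranges, and we show that its exponent cannot be raised, using one sensor, an open set of ranges and suitably chosen initial points.

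## I. Introduction

Each iteration of a distributed localization algorithm costs a broadcast from every node, so its convergence rate determines its communication budget. The parallel method of Soares, Xavier and Gomes [1] inherits the rate $O(k^{-2})$ from the general theory of smooth convex minimization. Their cost is much more special than that theory assumes. Measurement noise makes its data generic, and its set of minimizers can be a solid body with curved faces. We show that these two features determine different exponents.

### A. Problem statement

There are $n$ sensors with positions $x=(x^{(1)},\dots,x^{(n)})\in(\mathbb R^p)^n$, and some anchors at known positions. A measurement $e$ joins two sensors, or a sensor and an anchor. Let $\ell_e(x)$ be the distance between its ends and $d_e>0$ the measured range, and put $c_e=\ell_e-d_e$. With $t_+=\max(t,0)$, the disk relaxation minimizes
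$$\hat f(x)=\tfrac12\sum_e \big(c_e(x)\big)_+^2 .$$
As in [1], we make the following assumption throughout.

**Assumption 1.** The graph of sensor-to-sensor measurements is connected, and some sensor measures an anchor.

By [1], $\hat f$ is convex and has a nonempty compact set $\mathcal X^\star$ of minimizers. Its gradient is Lipschitz with constant
$$L=2\delta_{\max}+\max_i|\mathcal A_i|,$$
where $\delta_{\max}$ is the largest degree of the sensor graph and $\mathcal A_i$ is the set of anchors measured by sensor $i$.

Let $\hat f^\star$ be the minimum and put $F=(\hat f-\hat f^\star)/L$. The parallel method [1, Algorithm 1] starts from $x_{-1}=x_0$. Writing $v_k=x_k-x_{k-1}$, it iterates
$$w_k=x_{k-1}+\beta_kv_{k-1},\qquad x_k=w_k-\nabla F(w_k),\qquad \beta_k=\frac{k-2}{k+1}.\tag{1}$$
We call $(x_{k-1},x_k)$ the *state* at time $k$. We study the gap $\hat f(x_k)-\hat f^\star$ and the stopping time
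$$T(\varepsilon)=\min\{k:\|\nabla\hat f(x_k)\|\le\varepsilon\},$$
which corresponds to the gradient test used in the first experiment of [1].

### B. Contributions

For almost all ranges and every initial point, we prove that the best iterate has gap $O(k^{-12})$ and that $T(\varepsilon)=O(\varepsilon^{-1/6})$ (Theorem 5). This holds in every dimension and for every network satisfying Assumption 1.

We construct a planar network on which these orders are exact for an open set of ranges and initial points (Theorem 6). It also shows that Nesterov's discrete method can fail to converge linearly, for an open set of initial points, on a smooth convex function satisfying the Polyak–Łojasiewicz (PL) inequality.

Finally, we show that the exponent $6$ in the known last-iterate bound under the PL inequality is sharp, already for the disk relaxation with one sensor and four anchors (Theorem 7).

### C. Related work

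*The relaxation.* The cost $\hat f$ also appears in [3] and is close to the cone relaxation studied by Tseng [4]. The fact that stretched links pin their endpoints is a form of Connelly's spider-web principle [5]. Our genericity argument is the standard use of Sard's theorem [6]; see also [7].

*Upper bounds.* The iterates of (1) converge to a minimizer [8]. For strongly convex costs the convergence is linear [9], [10]. Under an error bound it is linear when the momentum stays bounded away from one [11], which excludes (1).

Now let the momentum behave like $1-\alpha/k$, and allow many minimizers. Aujol et al. [12] obtain $O(k^{-2\alpha/3})$ under quadratic growth, for large enough $\alpha$. The strongest results we know are the $o(k^{-2\alpha})$ bounds of Liu, Wang and Liu [13] and of Wang and Peypouquet [14], under an error bound or the PL inequality. In (1) we have $\alpha=3$. Proposition 4 below is their bound, and we do not claim it as new. For the best iterate on the disk relaxation, Theorem 5 doubles its exponent.

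*Lower bounds.* Polynomial lower bounds are known for the continuous-time model of Nesterov's method [15]–[17]. They do not transfer to (1): on a strongly convex quadratic, the model converges polynomially and the algorithm linearly [10]. The discrete method has an additional, Hessian-driven damping [18], and such damping is known to produce inelastic shocks [19].

Our last-iterate example borrows the picture of inelastic collapse in a wedge [20]. The proof of Theorem 5 uses an energy estimate of Saint-Venant type [21].

## II. Convex relaxation with generic ranges

The numbers $(c_e)_+$ are the same at all minimizers, since otherwise the midpoint of two minimizers would have a lower cost. Let $S$ be the set of measurements with $c_e>0$ on $\mathcal X^\star$, and let $P$ be the set of sensors that they involve. Write $x_P$ for the positions of these sensors, and put
$$f_S(x_P)=\tfrac12\sum_{e\in S}(c_e)_+^2.$$
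Appendix A shows that $f_S$ has a unique minimizer $x_P^\star$, with positive definite Hessian, and that every point of $\mathcal X^\star$ agrees with it on $P$.

For $x^\star\in\mathcal X^\star$, let $I(x^\star)=\{e:c_e(x^\star)=0\}$. For $I\subseteq I(x^\star)$, the map
$$y_I(x)=\big(x_P-x_P^\star,\ (c_e(x))_{e\in I}\big)$$
is smooth near $x^\star$. Let $N_I(x)$ be its Jacobian. We call the ranges *regular* if $N_{I(x^\star)}(x^\star)$ has linearly independent rows for every $x^\star\in\mathcal X^\star$.

**Proposition 2 (Generic structure).** Fix the network and the anchors. All range vectors outside a closed Lebesgue-null set are regular. For regular ranges the following hold.

1. Near each $x^\star\in\mathcal X^\star$, with $I=I(x^\star)$ and $\lambda=L^{-1}\big(\nabla f_S,((c_e)_+)_{e\in I}\big)$,
$$\nabla F=N_I^{\top}\lambda,\qquad \|\nabla F\|\asymp\|\lambda\|\asymp\|x_P-x_P^\star\|+\sum_{e\in I}(c_e)_+ .\tag{2}$$
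2. There is $\mu>0$ such that the PL inequality holds everywhere:
$$\|\nabla F\|^2\ge2\mu F.\tag{3}$$

Here $\asymp$ means that the two sides are within constant factors of each other. The proof is in Appendix A.

In the noise model of [1], the ranges have a positive density. They are therefore regular almost surely, and every nonempty open set of ranges has positive probability.

## III. Energy of the parallel method

Put $G_k=\nabla F(w_k)$, so that $v_k=\beta_kv_{k-1}-G_k$. Also put $b_k=(k-1)k(k+1)$. Since $b_k\beta_k=b_{k-1}$, the vector $b_kv_k$ is constant while the gradient vanishes.

**Lemma 3 (Energy inequality).** For any convex $F$ with $1$-Lipschitz gradient, and any value of $\beta_k$, a step of (1) satisfies
$$F(x_k)+\tfrac12\|v_k\|^2+\tfrac12\|\nabla F(x_k)\|^2+\tfrac12\|G_k-\nabla F(x_{k-1})\|^2\le F(x_{k-1})+\tfrac12\beta_k^2\|v_{k-1}\|^2.\tag{4}$$

*Proof.* By [2, Th. 2.1.5],
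$$F(a)\ge F(b)+\nabla F(b)^\top(a-b)+\tfrac12\|\nabla F(a)-\nabla F(b)\|^2 .$$
Add the cases $(a,b)=(x_{k-1},w_k)$ and $(a,b)=(w_k,x_k)$, and complete the square $\|\beta_kv_{k-1}-G_k\|^2$. ∎

With $\Phi_k=F(x_k)+\frac12\|\nabla F(x_k)\|^2$, inequality (4) implies
$$\Phi_k+\tfrac14\|G_k\|^2\le\Phi_{k-1}+\tfrac12G_k^\top(v_k+\beta_kv_{k-1}).\tag{5}$$

**Proposition 4 (Last iterate; see [13], [14]).** Suppose in addition that $\min F=0$ and that (3) holds. Start (1) at a fixed time from any state. Then
$$\|v_k\|\le Ck^{-3},\qquad \sum_kk^6F(x_k)\le C,$$
with $C$ uniform over bounded sets of initial states. In particular $F(x_k)=o(k^{-6})$, and $\|x_k-x_\infty\|=O(k^{-2})$ for some minimizer $x_\infty$.

*Proof.* Let $H_k=(1+\mu)F(x_k)+\frac12\|v_k\|^2$. By (3) and (4),
$$H_k\le F(x_{k-1})+\tfrac12\beta_k^2\|v_{k-1}\|^2\le H_{k-1}.$$
Once $b_k^2\le(1+\mu/2)b_{k-1}^2$, this gives
$$b_k^2H_k\le b_{k-1}^2H_{k-1}-\tfrac\mu2b_{k-1}^2F(x_{k-1}).$$
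Now sum over $k$. ∎

## IV. Theoretical analysis

We now state the main results. Their proofs are in Appendix C.

### A. Best iterate: convergence guarantee and iteration complexity

**Theorem 5 (Upper bound with exponent 12).** Let the ranges be regular and let $x_0$ be arbitrary. There are constants $C$ and $\kappa$ such that, for every large $k$, some $j\in[k,k+(\log k)^\kappa]$ satisfies
$$\|\nabla\hat f(x_j)\|\le Ck^{-6},\qquad \hat f(x_j)-\hat f^\star\le Ck^{-12}.$$
Consequently $\min_{j\le k}\hat f(x_j)-\hat f^\star=O(k^{-12})$ and $T(\varepsilon)=O(\varepsilon^{-1/6})$.

The exponent has a mechanical reading. The iterate moves at speed $O(k^{-3})$, so following a curved face of $\mathcal X^\star$ takes a centripetal force $O(k^{-6})$. That force is the gradient, and the gap is of the order of its square. The proof shows that a larger force cannot be sustained for long, even where several faces meet.

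### B. Best iterate: a matching lower bound

**Theorem 6 (Sliding).** Place anchors at $(0,0)$, $(1,0)$, $(1,1)$ and $(0,1)$. Take two linked sensors, one measuring the first two anchors and the other the last two. There is a nonempty open set of pairs (ranges, initial point), with regular ranges, on which:

1. no iterate is a minimizer;
2. $k^{12}(\hat f(x_k)-\hat f^\star)$ and $k^6\|\nabla\hat f(x_k)\|$ converge to finite positive limits.

On this set, $\varepsilon^{1/6}T(\varepsilon)$ has a finite positive limit as $\varepsilon\to0$.

In this example each sensor eventually slides along the outside of a disk of optimal positions and never enters it again.

The slowdown is caused by the momentum. For regular ranges, (3) gives linear convergence of gradient descent, and linear convergence in expectation of the asynchronous method of [1], by the usual argument [22]. The proof of Proposition 4 also gives $F(x_k)\le F(x_0)/(1+\mu)$ for all $k\ge1$. Hence restarting (1) with any fixed period restores linear convergence, with no extra messages.

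### C. Last iterate: the exponent 6 is sharp

**Theorem 7 (Bouncing).** Let one sensor measure the four anchors $(\pm1,0)$ and $(0,\pm1)$. For every $\epsilon>0$ there is a nonempty open set of regular ranges, each of which has the following properties.

1. There are a segment $\mathcal X_0$ of initial points and $c>0$ such that, for all large $k$,
$$\max_{x_0\in\mathcal X_0}\big(\hat f(x_k)-\hat f^\star\big)\ge ck^{-6}.$$
2. For some fixed $x_0\in\mathcal X_0$,
$$\limsup_{k\to\infty}k^{6+\epsilon}\big(\hat f(x_k)-\hat f^\star\big)=\infty .$$

The first part matches the uniform bound of Proposition 4 up to a constant. The second shows that the exponent cannot be raised even along individual trajectories. In particular, Theorem 5 does not extend to all iterates.

## V. Concluding remarks

For generic ranges, the exponent $2$ in the guarantee of [1] can be raised to $6$ for the last iterate and to $12$ for the best iterate, and no further. Our constants depend on the instance, so these results complement the explicit bound of [1].

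Irregular ranges, which can occur with noise-free data, are not covered. We have not estimated the probability of sliding beyond showing that it can be positive. The initial point in Theorem 7(2) is specially chosen, and we do not know whether the last iterate has gap $O(k^{-12})$ for almost every initial point.

## Appendix A. Generic structure

Let $x^\star\in\mathcal X^\star$. The terms outside $S$ have zero gradient at $x^\star$, so the $P$-part of $x^\star$ minimizes the convex function $f_S$.

Consider the graph that $S$ forms on $P$. Each of its components contains a sensor with an anchor measurement in $S$. Otherwise, shrinking that component slightly would decrease $f_S$. The function $z\mapsto\frac12(\|z\|-d)^2$ has positive definite Hessian where $\|z\|>d$. So a null vector of the Hessian of $f_S$ is constant on each component and vanishes at one of its sensors, hence is zero. The Hessian is therefore positive definite, and the minimizer $x_P^\star$ is unique. It depends only on $S$ and $(d_e)_{e\in S}$.

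*Proof of Proposition 2.* Fix disjoint sets $S$ and $I$ of measurements. Consider the range vectors that produce this $S$ and for which regularity fails at some $x^\star$ with $I(x^\star)=I$. By the Tarski–Seidenberg theorem they form a semialgebraic set.

Fix $(d_e)_{e\in S}$, which fixes $x_P^\star$. Failure of regularity then makes $(d_e)_{e\in I}$ a critical value of
$$x_{P^c}\mapsto\big(\ell_e(x_P^\star,x_{P^c})\big)_{e\in I},$$
a smooth map on the open set where these lengths are positive. By the theorems of Sard and Fubini, our semialgebraic set is null, and hence so is its closure. There are finitely many pairs $(S,I)$, so the first assertion follows.

Now let the ranges be regular. Near $x^\star$,
$$LF=f_S-f_S(x_P^\star)+\tfrac12\sum_{e\in I}(c_e)_+^2 .$$
Independence of the rows of $N_I$ and positivity of the Hessian of $f_S$ give (2). They also give $F\asymp\|\nabla F\|^2$ near $x^\star$. By compactness, (3) holds on every bounded set for some $\mu>0$.

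Finally, $(\ell-d)_+^2\ge\ell^2/2-d^2$ and Assumption 1 give $F(x)\ge c\|x\|^2-C$. By convexity $\|\nabla F(x)\|\ge F(x)/\|x-x^\star\|$. Together these give (3) for large $\|x\|$. ∎

## Appendix B. Auxiliary lemmas

Both examples have $L=4$. Let $\Pi_\rho$ be the projection onto the planar disk of radius $\rho$ about the origin. When only this disk contributes to the gradient, (1) becomes the *disk recursion*
$$x_k=\tfrac34w_k+\tfrac14\Pi_\rho(w_k).\tag{6}$$
This is (1) for the function $\frac18(\|x\|-\rho)_+^2$, which satisfies (3).

Until Lemma 10 we scale so that $\rho=1$. Put
$$h_k=(\|x_k\|-1)_+,\quad g_k=\|v_k\|^2,\quad u_k=\tfrac12(\|x_k\|^2-1),\quad U_k=\tfrac12(\|w_k\|^2-1).$$
Then $(\|w_k\|-1)_+=4h_k/3$ and $\|G_k\|=h_k/3$. With $\beta=\beta_{k+1}$, expanding the squares gives
$$U_{k+1}=u_k+\beta(u_k-u_{k-1})+\tfrac12\beta(1+\beta)g_k,\qquad u_k=U_k-\tfrac14(U_k)_++O\big((U_k)_+^2\big).\tag{7}$$
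For momentum coefficients in $[0,1]$, inequality (4) shows that $E_k=g_k+h_k^2/4$ satisfies
$$E_k\le E_{k-1}-h_k^2/16.\tag{8}$$

When $g_k>0$, put $\zeta_k=(u_k,u_{k-1})/g_k$. Define
$$\Psi(s,t)=\big(\omega-\tfrac14\omega_+,\ s\big),\qquad \omega=2s-t+1 .$$
Suppose that $\zeta_k$ lies in a fixed bounded set, $g_k$ is small and $\beta\in[\frac12,1]$. Then (7) gives $h_{k+1}=O(g_k)$, and so
$$\|v_{k+1}\|=\beta\|v_k\|\big(1+O(\|v_k\|)\big),\qquad \zeta_{k+1}=\Psi(\zeta_k)+O(\|v_k\|+1-\beta).\tag{9}$$

The map $\Psi$ fixes $(3,3)$. Near that point it is affine, with eigenvalues $\frac{\sqrt3}2e^{\pm i\pi/6}$. In a suitable norm it therefore contracts a small open ball $\mathcal B\subset(2,4)^2$ about $(3,3)$ by the factor $\sqrt3/2$. For $\varepsilon_0>0$, define the open set of states
$$\mathcal T=\{(x_{k-1},x_k):0<g_k<\varepsilon_0,\ \zeta_k\in\mathcal B\}.$$

**Lemma 8 (Trap).** Fix $\varepsilon_0$ small enough. Suppose that the state of (6) lies in $\mathcal T$ at a time $K\ge1/\varepsilon_0$. Then $h_k>0$ and $\|w_{k+1}\|\le2$ for all $k\ge K$. Moreover, the state lies in $\mathcal T$ for all large $k$, and $k^6h_k$ has a finite positive limit.

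*Proof.* Since $h_K\le u_K\le4g_K$, inequality (8) gives $g_k\le2\varepsilon_0$ for $k\ge K$. The errors in (9) are then small compared with the radius of $\mathcal B$. By induction, $g_k>0$ and $\zeta_k\in\mathcal B$ for all $k\ge K$. This proves the first two assertions.

By Proposition 4, $\|v_k\|=O(k^{-3})$. So the errors in (9) tend to zero, and $\zeta_k\to(3,3)$. Since $\sum\|v_k\|<\infty$, the first relation in (9) shows that $b_k\|v_k\|$ has a finite positive limit. Finally, $h_k\sim u_k\sim3g_k$. ∎

**Lemma 9 (Capture).** Let $\mathcal K$ be a compact set of states with $\det(x_{k-1},x_k)\ne0$. If the state of (6) lies in $\mathcal K$ at a sufficiently large time, then it later enters $\mathcal T$. The threshold depends only on $\mathcal K$.

*Proof.* It suffices to prove that, when every $\beta_k$ is replaced by $1$, each state with nonzero determinant eventually enters $\mathcal T$. Entering an open set after a given number of steps is stable under small changes of the state and of the coefficients, so a finite cover of $\mathcal K$ then gives the lemma. Let $\beta_k\equiv1$.

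*Step 1: $\sum h_k=\infty$.* The determinant $D_k=\det(x_{k-1},x_k)$ satisfies
$$D_k=\frac{1+h_k}{1+4h_k/3}\,D_{k-1}.\tag{10}$$
Hence $D_k\neq0$ and $g_k>0$ for all $k$. By (8), $\sum h_k^2<\infty$, the orbit is bounded, and $g_k$ converges. By (7),
$$u_{k+1}-2u_k+u_{k-1}=g_k+O(h_{k+1}).$$
As $u_k$ is bounded, $g_k\to0$. Then $D_k^2\le\|x_k\|^2g_k\to0$, and (10) forces $\sum h_k=\infty$.

*Step 2: $\zeta_k$ has a bounded subsequence.* Put $R_k=E_k-D_k^2$, which tends to zero. By (8) and (10), for large $k$,
$$R_{k-1}-R_k\ge h_k^2/16-h_kg_k.\tag{11}$$
Call $k$ a *contact* if $h_k>0$. Let
$$m_k=(h_{k-1}^2+h_k^2+h_{k+1}^2)^{1/2},\qquad A_k=x_k^\top v_k=u_k-u_{k-1}+g_k/2 .$$
At a contact we have $-u_{k-1}\le A_k\le U_{k+1}$ and $g_k\le\|x_k\|^2g_k=A_k^2+D_k^2$. Therefore
$$u_k+|A_k|\le Cm_k,\qquad R_k\le A_k^2+h_k^2/4\le Cm_k^2 .\tag{12}$$

Suppose that $g_k\le m_k/100$ at all large contacts, and put $\Theta_k=\sum_{j\ge k}h_j^2$. Summing (11) over the times after a large contact $k$ gives
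$$Cm_k^2\ge R_k\ge\left(\tfrac1{16}-\tfrac3{100}\right)\Theta_{k+1}-\tfrac1{100}h_k^2 .$$
Since $m_k^2=\Theta_{k-1}-\Theta_{k+2}$, we get $\Theta_{k+2}\le\vartheta\Theta_{k-1}$ for a fixed $\vartheta<1$. List the large contacts as $k_1<k_2<\cdots$. Then
$$\Theta_{k_{i+3}}\le\Theta_{k_{i+1}+2}\le\vartheta\Theta_{k_{i+1}-1}\le\vartheta\Theta_{k_i}.$$
So $h_{k_i}$ decays geometrically, contradicting Step 1.

Thus $m_k<100g_k$ at infinitely many contacts. By (12) and the formula for $A_k$, the points $\zeta_k$ are bounded at these contacts.

*Step 3: entry into $\mathcal T$.* Iterating $\Psi$ is the same as running (1), with momentum $1$, on the function
$$s\mapsto\tfrac18(s+1)_+^2-s.$$
This function is convex and bounded below. By (4), its derivative tends to zero along every orbit, so every orbit of $\Psi$ tends to $(3,3)$.

Take a subsequence along which $\zeta_k\to\zeta$, and choose $m$ with $\Psi^m(\zeta)\in\mathcal B$. By (9), $\zeta_{k+m}\to\Psi^m(\zeta)$ along that subsequence. Since $g_k\to0$, the orbit enters $\mathcal T$. ∎

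**Lemma 10 (Linear phase).** Consider the recursion
$$z_k=\tfrac34\big(z_{k-1}+\beta_k(z_{k-1}-z_{k-2})\big),\qquad k\ge3.\tag{13}$$

1. Put $Y_k=(\|z_k\|^2+\|z_{k-1}\|^2)^{1/2}$. For $k\ge j\ge2$, with absolute constants,
$$Y_k^2\asymp Y_j^2\prod_{j<i\le k}\tfrac34\beta_i .$$
2. The scalar solution with $z_1=1$ and $z_2=\frac34$ satisfies $|\frac43z_k|<0.91$ for all $k\ge3$.

*Proof.* The form
$$Q_k(z,z')=\|z\|^2-\tfrac34(1+\beta_k)z^\top z'+\tfrac34\beta_k\|z'\|^2$$
satisfies $Q_k(z_k,z_{k-1})=\frac34\beta_kQ_k(z_{k-1},z_{k-2})$. It is uniformly positive definite for $k\ge4$, and $Q_{k+1}=(1+O(k^{-2}))Q_k$. The step $k=3$ is invertible. This proves the first part.

For the second part, apply (4) to $z^2/8$. Since $\beta_3=\frac14$, it gives, for all $k\ge3$,
$$\tfrac5{16}z_k^2\le\tfrac14\cdot\tfrac9{16}+\tfrac1{256}=\tfrac{37}{256}.\qquad∎$$

**Lemma 11 (One bounce).** Let $a\in[0,1]$, $\chi_{-1}=a-2$ and $\chi_0=a-1$. Iterate
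$$\omega_j=2\chi_{j-1}-\chi_{j-2},\qquad\chi_j=\omega_j-\tfrac14(\omega_j)_+ .$$
Then $\chi_2\ge\frac34$, $\chi_8\le-\frac{27}{64}$, and $\frac14\sum_{j=1}^8(\omega_j)_+=1+\frac{27}{64}$.

*Proof.* We have $\chi_1=3a/4$. While $\omega_j\ge0$, the recursion is $\chi_j=\frac32\chi_{j-1}-\frac34\chi_{j-2}$. The solution of this linear recursion is
$$\big(\tfrac{\sqrt3}2\big)^j\Big[\alpha\sin\tfrac{j\pi}6+\alpha'\sin\tfrac{(j-1)\pi}6\Big]$$
with $\alpha,\alpha'\ge0$. It is nonnegative for $1\le j\le6$, so it equals $\chi_j$ there. In particular $\chi_2=\frac34+\frac38a$.

Six steps multiply the linear solution by $-\frac{27}{64}$. Hence $\chi_6=\frac{27}{64}(1-a)$ and $\chi_7=\omega_7=-\frac{27}{64}a$. It follows that $\chi_8-\chi_7=\chi_7-\chi_6=-\frac{27}{64}$. The last assertion follows by summing the second differences of $\chi$. ∎

## Appendix C. Proofs of the theorems in Section IV

### Proof of Theorem 5

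Let $x_\infty$ be the limit from Proposition 4. We consider times $j\in[k,2k]$ with $k$ large. Then $\|v_j\|=O(k^{-3})$, and $x_j$ and $w_j$ lie within $O(k^{-2})$ of $x_\infty$.

Put $\gamma_j=\|G_j\|$. Since $\|x_j-w_j\|=\gamma_j$, the Lipschitz bound and (3) give
$$\|\nabla F(x_j)\|\le2\gamma_j,\qquad F(x_j)\le\Phi_j\le C\gamma_j^2.\tag{14}$$
Say that $e\in I(x_\infty)$ *acts* at time $j$ if $c_e(w_j)>0$. Let $M\ge1$ be a constant to be chosen. An interval of integers $\mathcal J\subset[k,2k]$ is *bad* if $|\mathcal J|\le k^{1/4}$ and $\gamma_j\ge Mk^{-6}$ for all $j\in\mathcal J$. Implied constants below do not depend on $k$, $M$, $W$ or $\mathcal J$.

**Claim.** There are $M$ and $C_0$ such that the following holds for large $k$. Let $\mathcal J$ be bad and let $W\ge1$ be an integer. Suppose that every measurement that acts during $\mathcal J$ acts at least once in every $W$ consecutive times of $\mathcal J$. Then $|\mathcal J|<C_0W^2\log k$.

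To prove the claim, let $I$ be the set of measurements that act during $\mathcal J$. There are only finitely many possibilities for $I$. Write
$$N=N_I,\qquad y_j=y_I(x_j),\qquad \Delta_j=y_j-y_{j-1},\qquad Q[v]=D^2y_I(x_\infty)[v,v].$$
By (2), $G_j=N(w_j)^\top\lambda_j$ with $\|\lambda_j\|=O(\gamma_j)$. Taylor expansion about $x_{j-1}$ gives
$$\Delta_j-\beta_j\Delta_{j-1}=-N(x_{j-1})G_j+q_j,\qquad q_j=\tfrac12Q[v_j]+\tfrac12Q[v_{j-1}]+O(k^{-7}).\tag{15}$$
Since $\mathcal J$ is bad, $\Delta_j-\beta_j\Delta_{j-1}=O(\gamma_j)$ on $\mathcal J$.

*Step 1: bounds on a block.* Let $B\subset\mathcal J$ consist of $2W$ consecutive times, starting at $j_0$, and put $\sigma_B=\sum_{j\in B}\gamma_j$. By (15), for $j\in B$,
$$\Delta_j=\pi_j\Delta_{j_0}+O(\sigma_B),\qquad\pi_j=\prod_{j_0<i\le j}\beta_i\in[\tfrac12,1].$$
By (2), the coordinates of $y_j$ belonging to $P$ are $O(\gamma_j)$ at every time. The coordinate of a measurement is $O(\gamma_j)$ whenever that measurement acts. So each coordinate of $y_j$ is $O(\sigma_B)$ at two distinct times of $B$.

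Average that coordinate of $\Delta_j$ between these two times. This shows that the same coordinate of $\Delta_{j_0}$ is $O(\sigma_B)$. Therefore
$$\|\Delta_j\|=O(\sigma_B),\qquad\|y_j\|=O(W\sigma_B)\qquad(j\in B).\tag{16}$$

*Step 2: an interval is controlled by its ends.* Let $[a,b]\subset\mathcal J$ contain at least $4W$ times. Put
$$\mathcal E=\sum_{j=a}^b\gamma_j^2,\qquad \tau=|\mathcal J|.$$
Let $\mathcal E_\partial$ be the part of $\mathcal E$ that comes from the first $2W$ and the last $2W$ times.

On $[a,b]$ we have $k^{-6}\le\gamma_j\le\sqrt{\mathcal E}$, and (16) gives $\|\Delta_j\|=O(\tau\sqrt{\mathcal E})$. Also
$$\|v_j-v_a\|\le\tau\sqrt{\mathcal E}+O(\tau k^{-4}).$$
With $q=Q[v_a]$, it follows that $q_j=q+O(\tau\sqrt{\mathcal E}/k)$ for $a<j\le b$.

By regularity, $\Gamma=N(x_\infty)N(x_\infty)^\top$ is invertible. For $a<j\le b$, equation (15) and a first-order expansion give
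$$\Gamma\lambda_j=q-\Delta_j+\Delta_{j-1}+O(\tau\sqrt{\mathcal E}/k),$$
$$N(w_j)(v_j+\beta_jv_{j-1})=\Delta_j+\Delta_{j-1}+O(k^{-6}+\tau\sqrt{\mathcal E}/k).$$
Define
$$Z_j=q^\top\Gamma^{-1}(2y_j-\Delta_j)-\Delta_j^\top\Gamma^{-1}\Delta_j .$$
Then $Z_j-Z_{j-1}=(q-\Delta_j+\Delta_{j-1})^\top\Gamma^{-1}(\Delta_j+\Delta_{j-1})$. Using $k^{-6}\le\gamma_j/M$, we obtain
$$G_j^\top(v_j+\beta_jv_{j-1})=Z_j-Z_{j-1}+O\big(\gamma_j^2/M+\tau^2\mathcal E/k\big).$$

For each of the two end blocks, $Wk^{-6}\le\sigma_B$ and $\sigma_B^2\le2W\mathcal E_\partial$. So (16) gives $|Z_a|+|Z_b|=O(W\mathcal E_\partial)$. Now sum (5) over $a<j\le b$, and use (14) and $\Phi_b\ge0$:
$$\mathcal E\le CW\mathcal E_\partial+C\big(M^{-1}+\tau^3/k\big)\mathcal E .$$
Here $\tau^3/k\le k^{-1/4}$. Fixing $M$ large, we conclude that $\mathcal E\le C_1W\mathcal E_\partial$ for all large $k$.

*Step 3: peeling.* By Step 2, removing $2W$ times from each end of the interval multiplies $\mathcal E$ by at most $1-1/(C_1W)$. On $\mathcal J$ itself $\mathcal E\le1$, because $\gamma_j=O(k^{-3})$. On any nonempty subinterval $\mathcal E\ge k^{-12}$. So at most $12C_1W\log k$ removals can leave a nonempty interval. This proves the claim.

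*Step 4: induction on the number of acting measurements.* Put $W_{-1}=1$ and $W_m=\lceil C_0W_{m-1}^2\log k\rceil$. We show that a bad interval during which at most $m$ measurements act has fewer than $W_m$ elements.

For $m=0$ this is the claim with $W=1$. Now let exactly $m\ge1$ measurements act. Subintervals of a bad interval are bad. By the induction hypothesis, all $m$ measurements therefore act in every $W_{m-1}$ consecutive times. The claim with $W=W_{m-1}$ completes the induction.

For $m=|I(x_\infty)|$ we have $W_m\le(\log k)^\kappa\le k^{1/4}$, for some $\kappa$ and all large $k$. The first $W_m$ times from $k$ onward do not form a bad interval, so one of them has $\gamma_j<Mk^{-6}$. Now (14) proves the theorem. ∎

### Proof of Theorem 6

Here $L=2+2=4$. We first follow sensor 1, ignoring the link between the sensors. Give it a small range $\rho$ to $(0,0)$ and the range $\sqrt2$ to $(1,0)$. Let $\mathcal D$ be the second disk, whose boundary passes through $(0,\pm1)$, and let $\Pi_{\mathcal D}$ be the projection onto it.

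The map $x_0\mapsto x_1$ is the identity minus a $\frac12$-Lipschitz map, so it is onto. We may therefore prescribe $x_1=(0,t)$, with $t>1$ close to $1$. Let $z_k$ solve (13) with
$$z_1=(0,t),\qquad z_2=\tfrac34z_1-\tfrac14\big(z_1-\Pi_{\mathcal D}(z_1)\big).$$
The vector $z_1-\Pi_{\mathcal D}(z_1)$ is a positive multiple of $(-1,t)$, so $\det(z_1,z_2)\ne0$. Since $\beta_2=0$, we have $x_2=z_2+O(\rho)$.

Continue from $(x_1,x_2)$ by the disk recursion (6). This is (13) with a forcing term of norm at most $\rho/4$. Lemma 10(1) shows that (13) is uniformly exponentially stable, so
$$x_k=z_k+O(\rho)\quad\text{uniformly in }k\ge1.\tag{17}$$
By both parts of Lemma 10, every $w_k$ with $k\ge3$ lies within $O(\rho+t-1)$ of the segment $\{0\}\times[-0.91,0.91]$. That segment lies in the interior of $\mathcal D$. Fix $t$ close enough to $1$. Then, for small $\rho$, the disk $\mathcal D$ contributes nothing after time 2, and this continuation is the true orbit.

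We have
$$\det(z_{k-1},z_k)=\det(z_1,z_2)\prod_{2<i\le k}\tfrac34\beta_i .$$
So Lemma 10 gives $|\det(z_{k-1},z_k)|\ge cY_k^2$ and $Y_k\ge cY_{k-1}>0$, and also $Y_k\to0$.

Let $\Lambda$ be a large constant, and let $K$ be the first time with $Y_K\le\Lambda\rho$. Then $K\to\infty$ as $\rho\to0$, and $Y_K\ge c\Lambda\rho$. By (17), the rescaled state $(x_{K-1},x_K)/\rho$ has norm at most $\Lambda+C$. Its determinant has absolute value at least $c^3\Lambda^2-C\Lambda-C\ge1$. Lemmas 9 and 8 now apply. For every small $\rho$, the rescaled state enters $\mathcal T$ at some time $K_1\ge1/\varepsilon_0$, and the sensor stays outside its small disk from then on. Fix such a $\rho<1/10$.

For sensor 2, use the same construction reflected through the center of the square, with a radius $\rho'<1/10$. No $z_k$ vanishes. So by (17) we can take $\rho'$ small enough that sensor 2 is outside its small disk at all times $1\le k\le K_1$.

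Choose the range between the sensors to be larger than $2$, and larger than every distance between their extrapolated points. The link then never contributes. We have $\hat f^\star=0$ and $\hat f(x_k)>0$ for all $k\ge1$. The same holds for $k=0$, since a run started at a minimizer stays there.

Choose a time $K_2\ge1/\varepsilon_0$ at which both rescaled states lie in $\mathcal T$. The following conditions hold, and they are open in the ranges and the initial point:

- both rescaled states lie in $\mathcal T$ at time $K_2$;
- $\hat f(x_k)>0$ for all $k\le K_2$;
- the other three measurements have $c_e<0$ whenever the sensors are within $2\rho$ of $(0,0)$ and $2\rho'$ of $(1,1)$, respectively.

Under these conditions $\hat f^\star=0$. By Lemma 8, from time $K_2$ on the method consists of two independent disk recursions. Each sensor's distance to its small disk is positive and asymptotic to a positive multiple of $k^{-6}$. Both $2\hat f(x_k)$ and $\|\nabla\hat f(x_k)\|^2$ equal the sum of the squares of these two distances.

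This proves assertions 1 and 2, and the statement about $T(\varepsilon)$ follows from them. Removing the closed null set of Proposition 2 leaves a nonempty open set with regular ranges. ∎

### Proof of Theorem 7

Again $L=4$. We choose, in this order, a small angle $\theta$, an integer $K\ge\theta^{-3}$, a small offset $\eta_0>0$, and a small tolerance $\delta\le\theta^3$. Constants implied by $O(\cdot)$ in Step 4 are absolute.

*Step 1: a thin triangle.* Give the anchors $(0,\mp1)$ the range $1/\cos\theta$, and call their residuals $c_\pm$. The two circles cross transversally at $(-\tan\theta,0)$. Give $(-1,0)$ the range $1-\tan\theta+\sigma$, with $\sigma>0$, and call its residual $c_0$. Give $(1,0)$ the range $3$.

Move the crossing point to the origin and divide all lengths by $\sigma$. These operations commute with the method. Take $\sigma$ small. Then on the disk of radius $10$ the fourth term of $\hat f$ vanishes, and
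$$c_\pm(0)=0,\quad|c_0(0)+1|<\delta,\quad\|\nabla c_\pm-\mathbf n_\pm\|<\delta,\quad\|\nabla c_0-(1,0)\|<\delta,\tag{18}$$
where $\mathbf n_\pm=(-\sin\theta,\pm\cos\theta)$.

The same holds for all ranges in a small open neighborhood, after centering at their own crossing point. Remove the closed null set of Proposition 2 and fix any remaining range vector. The point $(\frac12,0)$ has zero cost, so $\hat f^\star=0$. We call the curves $c_\pm=0$ the *walls*, and write
$$x_k=(\xi_k,\eta_k),\qquad v_k=(-s_k,t_k).$$

*Step 2: the launch.* Start from $x_0=(1+\frac43\lambda,\eta_0)$, where $\lambda>0$ is a parameter. First consider the model in which the only residual is $\xi-1$. There $\eta_k=\eta_0$ and $\xi_k=1+\lambda\varphi_k$, with
$$(\varphi_1,\dots,\varphi_6)=\left(1,\tfrac34,\tfrac{33}{64},\tfrac{81}{256},\tfrac{333}{2048},\tfrac{459}{8192}\right).$$
The next extrapolated value is negative, and the motion is free from then on. So for $k\ge6$,
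$$\varphi_k=-A+\frac{B}{k(k+1)},\qquad A=\frac{3447}{16384},\qquad B=\frac{105\cdot873}{8192}.$$

Put
$$\lambda_1=\frac3{4A},\qquad\lambda_2=\Big(A-\frac{4B}{5K(K+1)}\Big)^{-1},$$
and let $\mathcal X_0$ be the segment given by $\lambda\in[\lambda_1,\lambda_2]$. In the model, $0<\xi_K<\frac13$ on this segment. At $\lambda_1$ we have $\xi_k\to\frac14$. At $\lambda_2$ we have $(K-1)s_K=10\xi_K$, and $\xi_k$ has a small negative limit.

Choose $\eta_0$ so small that the model stays strictly between the lines $\mathbf n_\pm^\top x=0$ up to time $K$, for all these $\lambda$. For $\delta$ small, the true state at time $K$ is then as close as we wish to that of the model, uniformly in $\lambda$.

Let $\tilde x_k$, for $k\ge K$, be the continuation of the true state with no gradient. It moves along a line segment, with speed of order $k^{-3}$. For small $\delta$, the following hold on this segment:

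- the slope satisfies $|t_K/s_K|\le\theta/10$;
- $\eta\in[\eta_0/2,2\eta_0]$, $\xi<\frac12$ and $c_0<0$;
- $c_+-c_-\ge\eta_0/2$;
- $c_+$ increases at rate at least $\theta/2$ per unit length.

Also, the limit of $c_+(\tilde x_k)$ is negative at $\lambda_1$ and positive at $\lambda_2$.

*Step 3: proof of the first part.* For each large $k$, continuity gives a $\lambda$ with $c_+(\tilde x_k)=0$. For this $\lambda$ the true orbit is free from time $K$ to time $k$. At the next step, $c_+(w_{k+1})$ is positive and of order $k^{-3}$, while the other residuals are negative. Hence $c_+(x_{k+1})=\frac34c_+(w_{k+1})$, and $\hat f(x_{k+1})\ge ck^{-6}$.

*Step 4: successive impacts.* Call $\lambda$ *fast* if $(k-1)s_k>8\xi_k$ for some $k\ge K$. The fast values form a relatively open subset of $[\lambda_1,\lambda_2]$ that contains $\lambda_2$ but not $\lambda_1$. Their infimum $\lambda^*$ is therefore not fast. We follow its orbit, which satisfies
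$$(k-1)s_k\le8\xi_k\qquad(k\ge K).\tag{19}$$

Call $k\ge K$ an *impact* on the wall $\varsigma\in\{+,-\}$ if
$$c_\varsigma(x_k)\le0<c_\varsigma(w_{k+1}),\quad s_k>0,\quad\xi_k\le\tfrac12,\quad|\eta_k|\le1,\quad m:=\frac{\varsigma t_k}{\theta s_k}\in[-\tfrac1{10},3].$$
By Step 2, the first flight either ends in an impact on the wall $+$, or lasts forever with $\lim\xi_k>0$.

Let $k$ be an impact. The incoming normal speed is
$$\nu=\mathbf n_\varsigma^\top v_k=\theta s_k\big(1+m+O(\theta^2)\big).$$
By (19), $\xi_k>0$ and $s_k=O(\theta^3\xi_k)$. Since $c_\varsigma(x_k)=O(\nu)$, (18) gives
$$\varsigma\eta_k=\theta\xi_k\big(1+O(\theta^2)\big),\qquad c_{-\varsigma}(x_k)=-2\theta\xi_k\big(1+O(\theta^2)\big).$$
So only the wall $\varsigma$ can contribute to the gradient within distance $20s_k$ of $x_k$.

Put $\chi_j=c_\varsigma(x_{k+j})/\nu$ and $\omega_j=c_\varsigma(w_{k+j})/\nu$. The pair $(\chi_{-1},\chi_0)$ is within $O(\theta^2)$ of an initial pair allowed in Lemma 11. By (18) and induction on $1\le j\le8$, we have $\|v_{k+j}\|\le2s_k$ and
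$$\omega_j=2\chi_{j-1}-\chi_{j-2}+O(\theta^2),\qquad\chi_j=\omega_j-\tfrac14(\omega_j)_+,$$
$$v_{k+j}=\beta_{k+j}v_{k+j-1}-\tfrac\nu4(\omega_j)_+\big(\mathbf n_\varsigma+O(\delta)\big).$$
The recursion of Lemma 11 is Lipschitz, so its conclusions hold here up to errors $O(\theta^2)$. In particular $c_\varsigma(x_{k+8})<0$ and
$$c_\varsigma(x_{k+2})\ge\theta s_k/2.\tag{20}$$
Each of the eight steps multiplies $b_is_i$ by $1+O(\theta^2)$. The outgoing slope toward the other wall is
$$m'=\frac{-\varsigma t_{k+8}}{\theta s_{k+8}}=1+\tfrac{27}{64}(1+m)+O(\theta^2)\in[1.3,\,3].$$

A free flight follows, during which $b_is_i$ is constant. Since $m'\ge1.3$, the residual $c_\varsigma$ decreases along the flight line. At the point of this line with first coordinate $r\xi_k$, where $0\le r\le1$,
$$c_{-\varsigma}=\theta\xi_k\big(-2+(1+m')(1-r)+O(\theta^2)\big).$$
This vanishes at
$$r=\frac{m'-1}{m'+1}+O(\theta^2)\in[0.12,\,0.51].$$
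Each step has length $O(\theta^3\xi_k)$. So either the flight lasts forever with $\lim\xi_i>0$, or it ends in an impact $k'$ on the other wall with $\xi_{k'}\le0.6\,\xi_k$. By induction, this describes the whole orbit, and $s_i>0$ for all $i\ge K$.

*Step 5: little speed is lost.* By (19),
$$\xi_{i-1}=\xi_i+s_i\le\Big(\frac i{i-1}\Big)^8\xi_i .$$
Consecutive impacts therefore satisfy $k'/k\ge(5/3)^{1/8}$. Hence only $O(1+\log(i/j))$ impacts affect the orbit between times $j$ and $i$. For small $\theta$ this gives
$$b_is_i\ge0.9\,(j/i)^{\kappa}\,b_js_j\qquad(i\ge j\ge K),\tag{21}$$
where $\kappa=O(\theta^2)$. We take $\theta$ so small that $\kappa<\min(\epsilon,1)/2$.

Since $\xi_i>0$ and $b_i\le i^3$, inequality (21) yields
$$\xi_j\ge\sum_{i>j}s_i\ge\frac{0.9}{2+\kappa}\Big(\frac j{j+1}\Big)^{1+\kappa}(j-1)s_j\ge\frac{(j-1)s_j}4 .$$
So (19) is strict at every time.

*Step 6: there are infinitely many impacts.* Otherwise $\xi_k$ has a positive limit. By Proposition 4, $\|v_k\|\le Ck^{-3}$ uniformly on $\mathcal X_0$. Hence there is $k_1$ such that (19) holds for all $k\ge k_1$ and all $\lambda$ near $\lambda^*$. For $K\le k<k_1$, it holds near $\lambda^*$ by strictness and continuity. Then no value near $\lambda^*$ is fast, contradicting the definition of $\lambda^*$.

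At each of the infinitely many impacts $k$, (20) and (21) give
$$\hat f(x_{k+2})\ge ck^{-6-2\kappa}.$$
Since $2\kappa<\epsilon$, the second part follows. ∎

## References

[1] C. Soares, J. Xavier and J. Gomes, "Simple and fast convex relaxation method for cooperative localization in sensor networks using range measurements," *IEEE Trans. Signal Process.*, 2015; arXiv:1408.4728.

[2] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[3] M. R. Gholami, L. Tetruashvili, E. G. Ström and Y. Censor, "Cooperative wireless sensor network positioning via implicit convex feasibility," *IEEE Trans. Signal Process.*, 2013.

[4] P. Tseng, "Second-order cone programming relaxation of sensor network localization," *SIAM J. Optim.*, 2007.

[5] R. Connelly, "Rigidity and energy," *Invent. Math.*, 1982.

[6] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.*, 1979.

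[7] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, 2016.

[8] U. Jang and E. K. Ryu, "Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof," arXiv:2510.23513.

[9] B. Li, B. Shi and Y. Yuan, "Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity," *SIAM J. Optim.*, 2024.

[10] C. Bao, L. Chen and J. Li, "The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter," arXiv:2308.14080.

[11] B. Wen, X. Chen and T. K. Pong, "Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems," *SIAM J. Optim.*, 2017.

[12] J.-F. Aujol, C. Dossal, H. Labarrière and A. Rondepierre, "Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions," arXiv:2407.17063.

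[13] H. Liu, T. Wang and Z. Liu, "Convergence rate of inertial forward–backward algorithms based on the local error bound condition," *IMA J. Numer. Anal.*, 2024.

[14] Z. Wang and J. Peypouquet, "Fast convex optimization via inertial systems with asymptotically vanishing viscosity and Hessian-driven damping," arXiv:2506.21730.

[15] W. Su, S. Boyd and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: theory and insights," *J. Mach. Learn. Res.*, 2016.

[16] J.-F. Aujol, C. Dossal and A. Rondepierre, "Optimal convergence rates for Nesterov acceleration," arXiv:1805.05719.

[17] E. K. Ryu, "Nesterov flow may travel infinitely long to converge to a minimizer," arXiv:2604.06651.

[18] B. Shi, S. S. Du, M. I. Jordan and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, 2022.

[19] H. Attouch, P.-E. Maingé and P. Redont, "A second-order differential system with Hessian-driven damping; application to non-elastic shock laws," *Differ. Equ. Appl.*, 2012.

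[20] P. Constantin, E. Grossman and M. Mungan, "Inelastic collisions of three particles on a line as a two-dimensional billiard," *Physica D*, 1995.

[21] R. A. Toupin, "Saint-Venant's principle," *Arch. Ration. Mech. Anal.*, 1965.

[22] H. Karimi, J. Nutini and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *Proc. ECML PKDD*, 2016.
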